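\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\title{Calibrating the Adaptive Learning Rate Optimally:\\ Tight Convergence Rates for ADAM and Its Calibrated Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive gradient methods (AGMs) use an adaptive learning rate (A-LR) of the form $1/\phi(\sqrt{v_t})$. For nonconvex problems, Tong, Liang and Bi bounded the squared gradient norm to leading order by $O(\epsilon^{-2}/\sqrt T)$ for \textsc{Adam} and by $O(\beta^2/\sqrt T)$ for its softplus calibration \textsc{Sadam}. We determine the worst-case coefficient of $1/\sqrt T$ up to a universal constant, for fixed momentum and a tuned constant base learning rate. The result covers every calibration with $\phi(s)$ and $s/\phi(s)$ nondecreasing, every dimension $d\ge4$, and every $\ell_q$ norm with $1\le q\le2$. In the Euclidean setting, $\epsilon^{-2}$ and $\beta^2$ improve to $\min\{1+1/\epsilon,\sqrt d\}$ and $\min\{1+\beta,\sqrt d\}$, and these orders are optimal. The lower bound uses a Brownian ratchet, which converts additive noise into steady uphill motion in fixed dimension. The formula also identifies the best calibrations. A $\tanh$ calibration removes both $\epsilon$ and $d$ from the Euclidean coefficient. In the $\ell_1$ norm, dividing by $v_t^{1/3}$ is optimal for all coordinate profiles at once, and it can beat every choice of $\epsilon$ or $\beta$ by a factor $d^{1/3}$, up to logarithms.
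\end{abstract}

\section{Introduction}

Consider the problem $\min_{x\in\R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x)$ with smooth, possibly nonconvex losses. Many AGMs for this problem take the step
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\frac{\eta}{\phi(\sqrt{v_t})}\odot m_t .
\end{equation}
Here $m_t$ and $v_t$ are the first- and second-order momenta, $\eta$ is the base learning rate (B-LR), and $1/\phi(\sqrt{v_t})$ is the A-LR. \textsc{Adam} \cite{kingma} and \textsc{AMSGrad} \cite{reddi} use $\phi(s)=s+\epsilon$, and \textsc{PAdam} \cite{padam} uses $\phi(s)=s^{2p}+\epsilon$ with $0<p\le1/2$.

Tong, Liang and Bi \cite{tong} proposed $\phi(s)=\beta^{-1}\log(1+e^{\beta s})$, which gives \textsc{Sadam} and \textsc{SAMSGrad}. Their main theorem is the bound
\begin{equation}\label{eq:old}
\min_{t\le T}E\|\nabla f(x_t)\|^2\le O\Big(\frac{\beta^2}{\sqrt T}+\frac{d\beta}{T}+\frac{d\beta^2}{T^{3/2}}\Big),
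\end{equation}
together with the same bound for \textsc{Adam} with $1/\epsilon$ in place of $\beta$. Their proof assumes $v_t\ge v_{t-1}$. They leave other activation functions for future work. Choosing among activation functions requires lower bounds as well as upper bounds.

Later analyses of \textsc{Adam} dropped the monotonicity assumption. Their Euclidean bounds depend polynomially either on $1/\epsilon$ or the range of the A-LR \cite{guo,lrj}, or on the dimension \cite{defossez,zhang,wang}. Bounds uniform in $\epsilon$ are known for \textsc{RMSProp} under Polyak--{\L}ojasiewicz and noise nondegeneracy conditions \cite{dereich}.

A second line of work measures the gradient in $\ell_1$. Let $\sigma$ be the vector of coordinatewise noise levels, and consider the coefficient of $T^{-1/2}$ in the squared rate under Euclidean smoothness, ignoring logarithms. Li, Dong and Lin \cite{ldl} obtain $d\|\sigma\|_2$ for \textsc{AdamW}. Kim and Fan \cite{kim} obtain $\sqrt d\|\sigma\|_1$ for \textsc{Adam} with a coordinatewise $\epsilon$. For \textsc{Adagrad}, Jiang, Maladkar and Mokhtari \cite{jiang} prove the upper bound $\sqrt d\|\sigma\|_1$ and the lower bound $\|\sigma\|_{2/3}$, which can differ by a power of $d$.

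The lower bounds closest to ours offset the descent along a slope by uphill motion in other coordinates. Drori and Shamir \cite{drori} use this idea for SGD, and Kim and Fan \cite{kim} use it for \textsc{Adam}. In both constructions the dimension grows with $T$. To our knowledge, the joint dependence on $\epsilon$ and $d$ has not been determined even for \textsc{Adam}, and no matching bounds are known for general calibrations.

This paper makes the following contributions.
\begin{itemize}
\item We prove that the worst-case rate of \eqref{eq:update} is $\Gamma\sqrt{L\Delta/T}$ up to universal constants, where $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\Gamma$ is an explicit functional of $\phi$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound refines standard arguments. The main new step is the lower bound, which needs only two smooth losses in any fixed dimension $d\ge4$.
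\item We replace the coefficient $\beta^2$ in \eqref{eq:old} by $\min\{1+\beta,\sqrt d\}$ and show that no smaller order is possible. The same holds for \textsc{Adam} with $1/\epsilon$ in place of $\beta$ (Theorem~\ref{thm:adam}).
\item We find the optimal calibrations. A saturating activation makes the Euclidean coefficient independent of $\epsilon$ and $d$. In $\ell_1$, the cube root of $v_t$ attains $\|\sigma\|_{2/3}$, which \textsc{Adam} and \textsc{Sadam} cannot do in general (Corollary~\ref{cor:tanh}, Theorems~\ref{thm:power} and~\ref{thm:noise}).
\end{itemize}

\section{Preliminary}

\textbf{Notation.} Products, powers, inequalities and scalar functions of vectors are taken coordinatewise, and we omit $\odot$. We write $\|\cdot\|=\|\cdot\|_2$. For a positive vector $a$, let $\langle x,x'\rangle_a=\sum_ja_jx_jx'_j$, with norm $\|\cdot\|_a$. Fix $q\in[1,2]$ and put $r=q/(2-q)\in[1,\infty]$.

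\medskip\noindent\textbf{Optimization Terminology.} Let $\beta_1,\beta_2\in[0,1)$ and $\alpha=1-\beta_2$. Starting from $m_0=\tilde v_0=v_0=0$, set
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \tilde v_t=\beta_2\tilde v_{t-1}+\alpha g_t^2 .
\]
Method \eqref{eq:update} has \emph{\textsc{Adam} type} if $v_t=\tilde v_t$, and \emph{\textsc{AMSGrad} type} if $v_t=\max\{v_{t-1},\tilde v_t\}$. As in \cite{tong}, the B-LR is constant and there is no bias correction. We abbreviate $a_t=1/\phi(\sqrt{v_t})$ and $u_t=\nabla f(x_t)$.

A \emph{gradient set} is a set $K=\{g\in\R^d:g^2\in Q\}$, where $Q\subset[0,\infty)^d$ is compact and convex, contains a positive vector, and contains $v'$ whenever $0\le v'\le v\in Q$. Such a set $K$ is convex. The main examples are the ball $\{\|g\|\le G\}$ and the box $\{|g|\le B\}$ with $B\in(0,\infty)^d$. In general we put $G=\max_{g\in K}\|g\|$.

\begin{assumption}\label{ass}
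The problem satisfies the following conditions.
\begin{enumerate}
\item Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.
\item $\nabla f_i(x)\in K$ for all $i$ and $x$.
\item $g_t=\nabla f_{i_t}(x_t)$, where the indices $i_t$ are independent and uniform.
\end{enumerate}
\end{assumption}

The ball with $q=2$ is the setting of \cite{tong}; the variance is then automatically at most $G^2$. We study the tuned worst-case error
\[
\cR_T=\inf_{\eta>0}\ \sup\ \min_{t\le T}E\|\nabla f(x_t)\|_q^2,
\]
where the supremum is over all problems satisfying Assumption~\ref{ass}.

\begin{definition}
A \emph{calibration} is a nondecreasing function $\phi:[0,\infty)\to(0,\infty)$ such that $\psi(s)=s/\phi(s)$ is also nondecreasing. We define
\[
\Phi=\max_{g\in K}\|\phi(|g|)\|_r,\qquad \Psi=\max_{g\in K}\|\psi(|g|)\|_2,\qquad \Gamma=\Phi\Psi,\qquad \kappa=\frac{\phi(G)}{\phi(0)} .
\]
\end{definition}

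All the functions $\phi$ named above are calibrations, as is every positive nondecreasing concave function. A constant $\phi$ gives SGD with momentum. Every calibration satisfies
\begin{equation}\label{eq:scale}
\phi(cs)\le c\,\phi(s),\qquad \psi(cs)\le c\,\psi(s)\qquad(c\ge1).
\end{equation}

\begin{definition}\label{def:regime}
In all asymptotic statements, $\phi,K,q,L,\Delta,\beta_1$ are fixed and $T\to\infty$, while $\eta$ and $\alpha$ may depend on $T$. The \emph{standard regime} means that $\alpha T\to\infty$ and, in addition:
\begin{enumerate}
\item for the \textsc{Adam} type, $\alpha\sqrt T\to0$ (for example, $\alpha=T^{-3/4}$);
\item for the \textsc{AMSGrad} type, $q=2$ or $K$ is a box (any fixed $\beta_2$ is allowed).
\end{enumerate}
We write $X\asymp Y$ if $X/Y$ lies between two \emph{universal} positive constants for all large $T$. The threshold on $T$ may depend on the fixed data and on the sequence $\alpha$.
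\end{definition}

The condition $\alpha T\to\infty$ lets $v_t$ forget its zero initialization during the run.

\section{A Sharp Analysis of \textsc{Adam} and \textsc{Sadam}}

Section~\ref{sec:conv} shows that $\cR_T\asymp\Gamma\sqrt{L\Delta/T}$ in the standard regime when $d\ge4$. We first evaluate this formula for the ball and $q=2$.

\subsection{Effective Anisotropy of the A-LR}

Here $\Phi=\phi(G)$. Put $s_0=G/\sqrt d$. By \eqref{eq:scale}, $\psi(s)^2\le(s_0^2+s^2)/\phi(s_0)^2$ for all $s$, so $\Psi^2\le2G^2/\phi(s_0)^2$. The vector with all entries $s_0$ gives $\Psi\ge G/\phi(s_0)$. Hence
\begin{equation}\label{eq:rho}
\rho G\le\Gamma\le\sqrt2\,\rho G,\qquad\text{where }\ \rho=\frac{\phi(G)}{\phi(G/\sqrt d)} .
\end{equation}
Thus only the variation of $\phi$ on $[G/\sqrt d,G]$ affects the leading term. The very large A-LR values that occur when $v_{t,j}$ is near zero do not.

\subsection{Dependence on $\epsilon$ and $\beta$}

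For $\phi(s)=s^{2p}+\epsilon$, the number $1/\rho$ lies between the maximum and the sum of $d^{-p}$ and $\epsilon/(G^{2p}+\epsilon)$. Also,
\begin{equation}\label{eq:soft}
\tfrac12(s+\epsilon)\le\beta^{-1}\log(1+e^{\beta s})\le s+\epsilon\qquad\text{for }\epsilon=\beta^{-1}\log2 .
\end{equation}
Together with \eqref{eq:rho} and Corollary~\ref{cor:main} below, these facts give the following rates.

\begin{theorem}[Nonconvex]\label{thm:adam}
Let $K$ be the ball of radius $G$, $q=2$ and $d\ge4$. In the standard regime,
\[
\cR_T\asymp G\sqrt{\frac{L\Delta}{T}}\times
\begin{cases}
\min\{1+G/\epsilon,\ \sqrt d\}&\text{for \textsc{Adam} and \textsc{AMSGrad}},\\
\min\{1+\beta G,\ \sqrt d\}&\text{for \textsc{Sadam} and \textsc{SAMSGrad}},\\
\min\{1+G^{2p}/\epsilon,\ d^{\,p}\}&\text{for \textsc{PAdam}}.
\end{cases}
\]
\end{theorem}

In particular, the softplus has the same worst-case rate as the choice $\epsilon=1/\beta$.

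The \textsc{Adam} type does need $\beta_2\to1$. The next statement extends the skewed-noise counterexample of \cite{reddi} to other calibrations. It shows that \eqref{eq:old} fails for fixed $\beta_2$ if the hypothesis $v_t\ge v_{t-1}$ is omitted.

\begin{proposition}\label{prop:fixed}
Consider the \textsc{Adam} type with a strictly increasing calibration and fixed $\beta_1,\beta_2$. There are $\gamma>0$ and a problem satisfying Assumption~\ref{ass} such that $E\|\nabla f(x_t)\|\ge\gamma/2$ for all $t$ and all sufficiently small $\eta$.
\end{proposition}

\section{The Proposed Calibrations}

We now minimize $\Gamma$ over $\phi$. The resulting algorithms are \eqref{eq:update} with a new activation function and no other change.

\subsection{Saturating Activations for the Euclidean Norm}

By \eqref{eq:rho}, every calibration has $\Gamma\ge G$ on the ball when $q=2$. It is within a constant of this value exactly when $\rho$ is bounded. So the activation should flatten for large inputs, whereas the softplus flattens for small ones.

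\begin{corollary}\label{cor:tanh}
Let $K$ be the ball, $q=2$, and $\phi(s)=\epsilon+\tanh(\sqrt d\,s/G)$. Then $\Gamma\le\sqrt2\,G/\tanh1<2G$ for all $\epsilon>0$ and all $d$. In the standard regime, $\cR_T\le8G\sqrt{L\Delta/T}$ for all large $T$.
\end{corollary}

This is the rate of SGD \cite{ghadimi}, although the A-LR still ranges over a factor of order $1/\epsilon$.

\subsection{Power Activations for Heterogeneous Coordinates}

When $q<2$ and the coordinates have different scales, calibration improves on both SGD and \textsc{Adam}. Define
\[
\nu=\frac{2q}{4-q},\qquad\theta=1-\frac\nu2,\qquad\phi_q(s)=\max\{s,\epsilon\}^{\theta}.
\]
For $q=1$ we have $\nu=\theta=2/3$, so the A-LR is $v_t^{-1/3}$ above the cutoff.

\begin{theorem}[Optimal Calibration]\label{thm:power}
Let $K$ be the box $\{|g|\le B\}$.
\begin{enumerate}
\item Every calibration has $\Gamma\ge\|B\|_\nu$. Equality holds for $\phi_q$ whenever $\epsilon\le\min_jB_j$.
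\item Suppose $\phi$ satisfies $\Gamma\le C\|B\|_\nu$ for all $d$ and all $B$ with entries in an interval $S\subset(0,\infty)$. Then $\phi(s)/s^\theta$ varies by a factor of at most $3C$ on $S$.
\item Let $q=1$ and $B_j=j^{-3/2}$. Then $\phi_1$ with $\epsilon\le d^{-3/2}$ has $\Gamma\le(1+\log d)^{3/2}$. \textsc{Adam} and \textsc{Sadam} have $\Gamma\ge d^{1/3}/3$ for every $\epsilon$ and $\beta$, and SGD has $\Gamma\ge d$.
\end{enumerate}
\end{theorem}

Since $\Gamma$ also governs the lower bound, part 3 separates the actual worst-case rates of the methods. Apart from the cutoff and the scalar B-LR, the optimal method needs no knowledge of $B$.

\section{Convergence Analysis}\label{sec:conv}

We now state the general bounds. The proofs are in the Appendix.

\begin{theorem}[Nonconvex Upper Bound]\label{thm:upper}
Let Assumption~\ref{ass} hold. For the \textsc{AMSGrad} type, assume that $q=2$ or $K$ is a box. Let $\zeta\in[0,1-\beta_1]$ satisfy $v_t\ge(1-\zeta)v_{t-1}$ almost surely for all $t$, and let $\eta\le\eta_0:=(1-\beta_1)^2\phi(0)/(4L)$. Then, for every $T\ge1$,
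\[
\frac1T\sum_{t=1}^TE\|\nabla f(x_t)\|_q^2\le2\Phi\left[\frac{\Delta}{\eta T}+\eta L\Psi^2\Big(1+\frac{1+2\log\kappa}{\alpha T}\Big)+\frac{dG^2}{(1-\beta_1)\phi(0)}\Big(\frac1T+2\zeta\Big)\right].
\]
\end{theorem}

\begin{remark}
One can always take $\zeta=0$ for the \textsc{AMSGrad} type, and $\zeta=\alpha$ for the \textsc{Adam} type with $\beta_2\ge\beta_1$. So the theorem needs no assumption on the trajectory.
\end{remark}

\begin{remark}
Put $\eta_*=\Psi^{-1}\sqrt{\Delta/(LT)}$. Under the hypothesis $v_t\ge v_{t-1}$ of \cite{tong}, take $\zeta=0$ and $\eta=\min\{\eta_*,\eta_0\}$. For the softplus with $\beta\ge2$ and fixed $L,\Delta,G,\beta_1,\beta_2$, the Euclidean bound becomes
\[
O\Big(\frac{\min\{\beta,\sqrt d\}}{\sqrt T}+\frac{d\beta}{T}+\frac{\min\{\beta,\sqrt d\}\log\beta}{T^{3/2}}\Big)\qquad\text{for all }T\ge1.
\]
This improves the first and third terms of \eqref{eq:old} and keeps the second.
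\end{remark}

\begin{theorem}[Nonconvex Lower Bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $d\ge4$ and $\alpha T\to\infty$. For the \textsc{Adam} type, assume also $\alpha\to0$. Then for every choice of B-LR $\eta=\eta(T)>0$ and all large $T$, there is a problem satisfying Assumption~\ref{ass}, with two losses of the form $f(x)\pm\langle\sigma,x\rangle$, such that
\[
\min_{t\le T}\big(E\|\nabla f(x_t)\|_q\big)^2\ge c\,\Gamma\sqrt{L\Delta/T}.
\]
\end{theorem}

Taking $\eta=\eta_*$ in Theorem~\ref{thm:upper}, and applying Jensen's inequality in Theorem~\ref{thm:lower}, gives the tight rate.

\begin{corollary}\label{cor:main}
In the standard regime, $\cR_T\le(4+o(1))\,\Gamma\sqrt{L\Delta/T}$. If $d\ge4$, then $\cR_T\asymp\Gamma\sqrt{L\Delta/T}$.
\end{corollary}

For the unsquared criterion used in \cite{jiang,kim,ldl}, it is enough that $K$ describe the noise. The gradient bound then enters only the lower-order terms.

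\begin{theorem}[Noise-Dependent Rate]\label{thm:noise}
Fix $\bar G\ge G$. Replace part 2 of Assumption~\ref{ass} by the conditions
\[
\|\nabla f_i(x)\|\le\bar G,\qquad\frac1n\sum_{i=1}^n\big(\nabla f_i(x)-\nabla f(x)\big)^2\in Q .
\]
For the \textsc{Adam} type in the standard regime with $\eta=\eta_*$, uniformly over such problems,
\[
\Big(\frac1T\sum_{t=1}^TE\|\nabla f(x_t)\|_q\Big)^2\le(4+o(1))\,\Gamma\sqrt{L\Delta/T}.
\]
For $d\ge4$ this is tight up to a universal constant, whatever the B-LR.
\end{theorem}

\begin{remark}
Let $q=1$, and suppose the noise in coordinate $j$ has standard deviation at most $\sigma_j$. As $\epsilon\to0$, the coefficient of \textsc{Adam} tends to $\sqrt d\|\sigma\|_1$. So for \textsc{Adam} the larger of the two expressions in \cite{jiang} is the true one. The cube-root calibration attains the smaller one, $\|\sigma\|_{2/3}$.
\end{remark}

\section{Conclusion}

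A single functional $\Gamma$ determines the leading worst-case term of a calibrated AGM. It gives the optimal form of the leading term in \cite{tong}, and it identifies the best calibration for Euclidean balls and for boxes.

The matching bounds concern a constant B-LR, a fixed $\beta_1$, and large $T$. They do not cover schedules or $\beta_1\to1$. The lower-order terms still involve $d/\phi(0)$, and we have not optimized the small universal constant in the lower bound. We make no claim about generalization, and whether the proposed calibrations help in practice remains to be tested.

\appendix
\section*{Appendix}
\section{Theoretical Analysis Details}

\subsection{Prepared Lemmas}

We use the auxiliary sequence of \cite{yang,chen,tong}. With $b=\beta_1/(1-\beta_1)$, set $z_t=x_t-\eta b\,a_{t-1}m_{t-1}$. Then $z_1=x_1$. Since $(1+b)m_t=bm_{t-1}+g_t$, we have
\begin{equation}\label{eq:z}
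z_{t+1}=z_t-\eta a_tg_t-\eta b(a_t-a_{t-1})m_{t-1}.
\end{equation}
Also $\|m_t\|\le G$, and $\tilde v_t\in Q$ by convexity.

\begin{lemma}[Variation of the A-LR]\label{lem:var}
If $\zeta\in[0,1]$ and $v_t\ge(1-\zeta)v_{t-1}$ for all $t$, then
\[
\sum_{t=1}^T\|a_t-a_{t-1}\|_1\le\frac{d(1+2\zeta T)}{\phi(0)} .
\]
If also $\zeta\le1-\beta_1$, then $\sum_{t\le T}\|a_tm_t\|^2\le4\sum_{t\le T}\|a_tg_t\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:scale}, $a_{t-1}\ge\sqrt{1-\zeta}\,a_t\ge(1-\zeta)a_t$. So each coordinate of $a_t$ increases by at most $\zeta/\phi(0)$ per step. Its total variation is twice the sum of its increases plus $a_{0,j}-a_{T,j}\le1/\phi(0)$. This proves the first claim.

If $\zeta\le1-\beta_1$, then $\sqrt{\beta_1}\,a_t\le a_{t-1}$, and so
\[
\|a_tm_t\|\le\sqrt{\beta_1}\,\|a_{t-1}m_{t-1}\|+(1-\beta_1)\|a_tg_t\|.
\]
Take the $\ell_2$ norm over $t$, and use $(1-\beta_1)/(1-\sqrt{\beta_1})\le2$.
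\end{proof}

The next lemma extends the logarithmic sum bound of \cite{defossez} to all calibrations.

\begin{lemma}[Total Squared Step]\label{lem:energy}
Let $F(v)=\int_0^v\phi(\sqrt u)^{-2}\,du$. Then
\[
\sum_{t=1}^T\|a_tg_t\|^2\le\sum_{t=1}^T\|\psi(\sqrt{\tilde v_t})\|^2+\frac1\alpha\sum_jF(\tilde v_{T,j})\le\Psi^2\Big(T+\frac{1+2\log\kappa}{\alpha}\Big).
\]
\end{lemma}

\begin{proof}
We have $a_t^2\le\phi(\sqrt{\tilde v_t})^{-2}$ and $g_t^2=\tilde v_t+\frac{\beta_2}{\alpha}(\tilde v_t-\tilde v_{t-1})$. The integrand of $F$ is nonincreasing. Hence, whatever the sign of the increment,
\[
\phi(\sqrt{\tilde v_t})^{-2}(\tilde v_t-\tilde v_{t-1})\le F(\tilde v_t)-F(\tilde v_{t-1}).
\]
Summing gives the first inequality.

For the second, each $\|\psi(\sqrt{\tilde v_t})\|$ is at most $\Psi$. For $v\in Q$,
\[
\sum_jF(v_j)=\int_0^1\sum_j\frac{v_j}{\phi(\sqrt{\lambda v_j})^2}\,d\lambda\le\Psi^2\int_0^1\min\{\kappa^2,1/\lambda\}\,d\lambda=\Psi^2(1+2\log\kappa).
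\]
Here we used $\phi(\sqrt{\lambda v_j})\ge\phi(\sqrt{v_j})/\kappa$ and $\lambda v\in Q$.
\end{proof}

\subsection{Upper Bounds in the Nonconvex Setting}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $f$ is $G$-Lipschitz and $L$-smooth. Apply the first property to the last term of \eqref{eq:z} and the second to the term $-\eta a_tg_t$. Then replace $a_t$ by $a_{t-1}$ in the linear term. This gives
\[
f(z_{t+1})\le f(z_t)-\eta\langle\nabla f(z_t),g_t\rangle_{a_{t-1}}+\frac{L\eta^2}{2}\|a_tg_t\|^2+\frac{\eta G^2}{1-\beta_1}\|a_t-a_{t-1}\|_\infty .
\]
Both $z_t$ and $a_{t-1}$ are determined before $i_t$ is drawn. So the conditional mean of the inner product is
\[
\langle\nabla f(z_t),u_t\rangle_{a_{t-1}}\ge\tfrac12\|u_t\|^2_{a_{t-1}}-\tfrac12\|\nabla f(z_t)-u_t\|^2_{a_{t-1}}\ge\tfrac12\|u_t\|_{a_{t-1}}^2-\frac{L^2b^2\eta^2}{2\phi(0)}\|a_{t-1}m_{t-1}\|^2 .
\]
Sum over $t$ and apply Lemma~\ref{lem:var}. Since $\eta\le\eta_0$ implies $2L^2b^2\eta^3/\phi(0)\le L\eta^2/2$, we obtain
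\begin{equation}\label{eq:descent}
\frac1{2T}\sum_{t=1}^TE\|u_t\|^2_{a_{t-1}}\le\frac{\Delta}{\eta T}+\frac{\eta L}{T}\sum_{t=1}^TE\|a_tg_t\|^2+\frac{dG^2}{(1-\beta_1)\phi(0)}\Big(\frac1T+2\zeta\Big).
\end{equation}
H\"older's inequality with $2/q=1+1/r$ gives
\begin{equation}\label{eq:holder}
\|u_t\|_q^2\le\|\phi(\sqrt{v_{t-1}})\|_r\,\|u_t\|_{a_{t-1}}^2 .
\end{equation}
The first factor is at most $\Phi$. For the \textsc{Adam} type, and for boxes, this holds because $v_{t-1}\in Q$. For $q=2$ it holds because $r=\infty$ and $\sqrt{v_{t-1,j}}\le\max_{g\in K}|g_j|$. Lemma~\ref{lem:energy} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
For $v\ge0$ let $N(v)=\inf\{\lambda>0:v\in\lambda Q\}$. This function is monotone and sublinear, and $N(v)=O(\|v\|_1)$. Put $N_t=\max\{1,N(v_t)\}$. By \eqref{eq:scale},
\begin{equation}\label{eq:gauge}
\|\phi(\sqrt{v_t})\|_r\le\Phi N_t,\qquad\|\psi(\sqrt{v_t})\|^2\le\Psi^2N_t .
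\end{equation}
Write $g_k^2$ as the sum of the conditional variance vector (which lies in $Q$), the vector $u_k^2$, and a bounded martingale difference $D_k$. Then
\[
N_t\le1+O\Big(\alpha\sum_{k\le t}\beta_2^{t-k}\|u_k\|^2+\Big\|\alpha\sum_{k\le t}\beta_2^{t-k}D_k\Big\|\Big).
\]
The last norm has mean $O(\sqrt\alpha)$ by orthogonality. Theorem~\ref{thm:upper} for the ball of radius $\bar G$ gives $\frac1T\sum_tE\|u_t\|^2\to0$. Hence $\frac1T\sum_{t=0}^TEN_t\to1$.

Inequality \eqref{eq:descent} holds with $\bar G$ in place of $G$. The first inequality of Lemma~\ref{lem:energy} also holds, and its last term is $O(1/\alpha)=o(T)$. Together with \eqref{eq:gauge}, these give
\[
\frac1T\sum_{t=1}^TE\|u_t\|_{a_{t-1}}^2\le(4+o(1))\,\Psi\sqrt{L\Delta/T}.
\]
Take square roots in \eqref{eq:holder}, apply Cauchy--Schwarz over time and randomness, and use \eqref{eq:gauge} again. This proves the bound. The problems constructed below for Theorem~\ref{thm:lower} have gradients in $K$ and variance vector $\sigma^2\in Q$, which proves tightness.
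\end{proof}

\subsection{Lower Bound in the Nonconvex Setting}

A small B-LR makes slow progress down a slope. The difficulty is to show that a larger B-LR pays the whole term $\eta L\Phi\Psi^2$ of Theorem~\ref{thm:upper}. For this we use a periodic potential with one noisy and one noiseless direction. It produces a steady current that carries the iterates up the slope.

In physics such a device is called a Brownian ratchet \cite{feynman,reimann}. Currents caused by anisotropic noise in SGD are discussed in \cite{chaudhari}. We construct an explicit ratchet and analyze it with a perturbed test function, in the sense of \cite{kushner}.

\begin{lemma}[Ratchet]\label{lem:ratchet}
There are trigonometric polynomials $U,\chi$ on $\R^2$ and a constant $c_0>0$ such that $V(y)=y_1+\chi(y)$ satisfies
\[
\partial_1^2V-\langle\nabla U,\nabla V\rangle\ge c_0\quad\text{on }\R^2 .
\]
\end{lemma}

\begin{proof}
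Let $k_1=(1,0)$, $k_3=(3,1)$ and $k_4=(4,1)=k_1+k_3$. Write $C_i=\cos\langle k_i,y\rangle$ and $S_i=\sin\langle k_i,y\rangle$, and let $M$ denote the mean over $[0,2\pi]^2$. Put
\[
H=C_1+\tfrac13C_3+\tfrac14C_4,\qquad W=\partial_1H .
\]
If a sum of two or three of the vectors $\pm k_i$, with repetitions allowed, has first component zero, then it is the zero vector. So a mean-zero trigonometric polynomial whose frequencies are such sums has a mean-zero antiderivative in $y_1$ with the same frequencies.

Define $V_2$ in this way by $\partial_1V_2=\frac12\|\nabla H\|^2-M[\frac12\|\nabla H\|^2]$. Then $\partial_1^2V_2=\langle\nabla W,\nabla H\rangle$. Two integrations by parts give
\[
M\langle\nabla W,\nabla V_2\rangle=M\big[(\operatorname{tr}\nabla^2H)\,\partial_1V_2\big]=M\big[(\operatorname{tr}\nabla^2H)\,\tfrac12\|\nabla H\|^2\big].
\]
The two factors are
\begin{align*}
\operatorname{tr}\nabla^2H&=-\big(C_1+\tfrac{10}3C_3+\tfrac{17}4C_4\big),\\
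\tfrac12\|\nabla H\|^2&=S_1S_3+S_1S_4+\tfrac{13}{12}S_3S_4+(\text{multiples of }S_1^2,S_3^2,S_4^2).
\end{align*}
The only products with nonzero mean are $M[C_1S_3S_4]=M[C_3S_1S_4]=\frac14$ and $M[C_4S_1S_3]=-\frac14$. Therefore
\[
M\langle\nabla W,\nabla V_2\rangle=-\tfrac14\big(\tfrac{13}{12}+\tfrac{10}3-\tfrac{17}4\big)=-\tfrac1{24}.
\]
So there is a trigonometric polynomial $V_3$ with $\partial_1^2V_3=\langle\nabla W,\nabla V_2\rangle+\frac1{24}$.

Take $U=\mu W$ and $\chi=\mu H+\mu^2V_2+\mu^3V_3$. The terms of order $\mu$ and $\mu^2$ cancel, leaving
\[
\partial_1^2V-\langle\nabla U,\nabla V\rangle=\frac{\mu^3}{24}-\mu^4\langle\nabla W,\nabla V_3\rangle .
\]
For a small universal $\mu>0$, this is at least $c_0=\mu^3/48$.
\end{proof}

We next choose the noise vector $\sigma$, the noisy direction $e$, the noiseless direction $e'$, and the slope direction $w$.

\begin{lemma}[Directions]\label{lem:dir}
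Let $d\ge4$. There is a positive vector $\sigma$ with $2\sigma\in K$ such that, with $P=1/\phi(\sigma)$, there are vectors $e,e',w$ of unit $P$-norm with the following properties.
\begin{enumerate}
\item $e$ and $e'$ have disjoint supports, $\langle e',\sigma\rangle_P=0$, and $\|e'\|\le\|e\|$.
\item $\omega:=\langle e,\sigma\rangle_P\ge\Psi\|e\|/19$.
\item $\|w+\lambda e+\lambda'e'\|_q^2\ge\Phi/60$ for all $\lambda,\lambda'\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take nonnegative maximizers in the definitions of $\Phi$ and $\Psi$, and any positive vector in $K$. Let $2\sigma\in K$ be the average of these three vectors. Write $\phi_j=\phi(\sigma_j)$ and $\psi_j=\psi(\sigma_j)=P_j\sigma_j$. By monotonicity and \eqref{eq:scale},
\[
\|(\phi_j)\|_r\ge\Phi/6,\qquad\|(\psi_j)\|\ge\Psi/6 .
\]
Relabel the coordinates so that $\sigma_j$ is nonincreasing in $j$. Then $\phi_j$ and $\psi_j$ are nonincreasing too.

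Let $I$ be the set of odd $j\le d-3$. It carries at least one fifth of the sum of any nonincreasing nonnegative sequence of length $d$. To see this, assign each index to the largest element of $I$ not exceeding it; each element then receives at most five indices.

Let $\mathbf b_j$ be the coordinate vectors. Define $e,e',w$ by normalizing, in the $P$-norm, the vectors
\[
\sum_{j\in I}\psi_j(\mathbf b_j+\mathbf b_{j+1}),\qquad\psi_d\mathbf b_{d-1}-\psi_{d-1}\mathbf b_d,\qquad\sum_{j\in I}\phi_j^{(1+r)/2}\mathbf b_j .
\]
When $r=\infty$, use $\mathbf b_1$ as the third vector.

The vector $e$ is supported on $\{1,\dots,d-2\}$, so $\|e'\|^2\le\phi_{d-1}\le\|e\|^2$. The other claims of part 1 are immediate. Part 2 follows from
\[
\frac{\omega}{\|e\|}\ge\Big(\frac12\sum_{j\in I}\psi_j^2\Big)^{1/2}\ge\frac{\Psi}{6\sqrt{10}} .
\]
For part 3, the identity $(1+r)q/2=r$ gives $\|w\|_q^2=\|(\phi_j)_{j\in I}\|_r\ge\Phi/30$, and this also holds for $r=\infty$. For $j\in I$ we have $e_j=e_{j+1}$ and $w_{j+1}=0$, and $e'$ vanishes at both indices. By convexity,
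\[
|w_j+\lambda e_j|^q+|\lambda e_{j+1}|^q\ge2^{1-q}|w_j|^q .
\]
Summing over $I$ gives $\|w+\lambda e+\lambda'e'\|_q^2\ge2^{2/q-2}\|w\|_q^2\ge\|w\|_q^2/2$.
\end{proof}

From now on the losses are $f(x)\pm\langle\sigma,x\rangle$. Thus $g_t=u_t+\xi_t\sigma$ with independent uniform signs $\xi_t$. Put $\delta=T^{-1/4}$. Constants in $O(\cdot)$ may depend on the fixed data, but not on $T$, $t$ or the sample path.

All our objectives satisfy $\sup\|\nabla f\|=O(\delta)$. For large $T$ the gradients of both losses are then bounded coordinatewise by $2\sigma$, and so lie in $K$. Moreover $g_t^2=(1+O(\delta))\sigma^2$. For both types of method it follows that $v_t=(1+O(\delta))(1-\beta_2^t)\sigma^2$. By \eqref{eq:scale}, for any $\eta$,
\begin{equation}\label{eq:abar}
a_t=\bar a_t+O(\delta),\qquad\bar a_t:=1/\phi\big(\sqrt{1-\beta_2^t}\,\sigma\big),\qquad0\le\bar a_t-P\le\beta_2^t/\phi(0).
\end{equation}

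The following lemma removes the effects of momentum, of the initialization $v_0=0$, and of the randomness of the A-LR.

\begin{lemma}[Tracking]\label{lem:track}
Let $\alpha$ be as in Theorem~\ref{thm:lower} and let $\eta=O(\delta^2)$. Let $f$ be $L$-smooth with $\sup\|\nabla f\|=O(\delta)$. Let $J\in C^3(\R^d)$ satisfy $\sup\|\nabla^kJ\|=O(\delta^{1-k})$ for $k=1,2,3$, and define
\[
\cA J=-\langle\nabla J,\nabla f\rangle_P+\frac\eta2\,\nabla^2J[P\sigma,P\sigma].
\]
Then
\[
\delta\max_{t\le T}\Big|J(x_t)-J(x_1)-\eta\sum_{k<t}\cA J(z_k)\Big|\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
For the \textsc{Adam} type, $g_t^2\ge(1-O(\delta))v_{t-1}$. So Lemma~\ref{lem:var} applies with $\zeta=O(\alpha\delta)=o(\delta)$. For the \textsc{AMSGrad} type it applies with $\zeta=0$. In both cases $\sum_{t\le T}\|a_t-a_{t-1}\|=o(\delta T)$.

We have $\|z_t-x_t\|=O(\delta^2)$. Together with \eqref{eq:z} and \eqref{eq:abar}, this gives
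\begin{align*}
z_{t+1}&=z_t-\eta a_{t-1}g_t+O(\delta^2\|a_t-a_{t-1}\|),\\
a_{t-1}u_t&=P\,\nabla f(z_t)+O(\delta^2+\delta\beta_2^{t-1}),\\
a_{t-1}g_t&=\xi_tP\sigma+O(\delta+\beta_2^{t-1}).
\end{align*}
Remove the error term in the first line using $\|\nabla J\|=O(1)$, and expand $J$ to second order at $z_t$. Use the second line in the linear term and the third line in the quadratic term. Since $\eta^2\|\nabla^2J\|=O(\delta^3)$ and $\eta^3\|\nabla^3J\|=O(\delta^4)$, we get
\begin{align*}
J(z_{t+1})-J(z_t)={}&\eta\,\cA J(z_t)-\eta\xi_t\langle\nabla J(z_t),a_{t-1}\sigma\rangle\\
&+O\big(\delta^4+\delta^3\beta_2^{t-1}+\delta^2\|a_t-a_{t-1}\|\big).
\end{align*}
The absolute errors sum to $O(1+\delta^3/\alpha)+o(\delta^3T)$. This is $o(1/\delta)$, because $\delta^4T=1$ and $\alpha T\to\infty$.

The terms containing $\xi_t$ are martingale differences of total variance $O(\eta^2T)=O(1)$. By Doob's inequality, their largest absolute partial sum is bounded in probability. Finally, $J(z_t)-J(x_t)=O(\delta^2)$.
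\end{proof}

Let $h:\R\to\R$ be the function with
\begin{equation}\label{eq:h}
h(0)=0,\qquad h'(s)=\min\{1,\max\{0,\,2+4s/\Delta\}\}.
\end{equation}
Then $h\ge-\Delta/2$, the derivative $h'$ is $(4/\Delta)$-Lipschitz, and $h'=1$ on $[-\Delta/4,\infty)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If the claim failed for infinitely many $T$, it would fail along a subsequence on which $\eta/\eta_*$ has a limit $\ell\in[0,\infty]$. It therefore suffices to prove it, with a universal constant, in each of three cases.

\medskip\noindent\emph{Case 1: $\ell\le1$.} Take $x_1=0$ and
\[
f(x)=h(\gamma\langle w,x\rangle),\qquad\gamma^2=\frac{\Delta}{8\eta_*T}=\frac\Psi8\sqrt{\frac{L\Delta}T}.
\]
Since $\gamma=O(\delta)$, Assumption~\ref{ass} holds for large $T$. For $J(x)=\langle w,x\rangle$ we have $\cA J\ge-\gamma$. Also $\gamma^2\eta T\le\Delta/8+o(1)$. By Lemma~\ref{lem:track}, with probability tending to one, $\gamma\langle w,x_t\rangle\ge-\Delta/4$ for all $t\le T$. On this event $\nabla f(x_t)=\gamma w$, and Lemma~\ref{lem:dir} gives
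\[
\|\nabla f(x_t)\|_q^2\ge\frac{\gamma^2\Phi}{60}=\frac{\Gamma}{480}\sqrt{\frac{L\Delta}T}.
\]

\medskip\noindent\emph{Case 2: $1<\ell<\infty$.} Take $U,\chi,V,c_0$ from Lemma~\ref{lem:ratchet}, and let $C_U=\sup\|\nabla^2U\|$. Let $\tau\in(0,1)$ be a universal constant, to be fixed below. Define
\[
\gamma^2=\frac{\eta L\omega^2}{4C_U\|e\|^2},\qquad R=\frac{\eta\omega^2}{2\gamma},\qquad Y(x)=\frac{(\langle e,x\rangle,\langle e',x\rangle)}{R},\qquad p=\tau e+\tau^2w .
\]
Both $\gamma$ and $R$ have exact order $\delta$. Take $x_1=0$ and
\[
f(x)=\gamma R\,U(Y(x))+h(\gamma\langle p,x\rangle).
\]
Its gradient is
\begin{equation}\label{eq:grad}
\nabla f=\gamma\big(\partial_1U\,e+\partial_2U\,e'+h'p\big)=O(\delta).
\end{equation}

We check Assumption~\ref{ass}. By part 1 of Lemma~\ref{lem:dir}, the first summand of $f$ has Hessian norm at most $\gamma C_U\|e\|^2/R=L/2$. Its oscillation is $O(\delta^2)$. The second summand is $O(\delta^2)$-smooth, vanishes at $x_1$, and is at least $-\Delta/2$. So the assumption holds for large $T$.

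Now consider the test function
\[
J(x)=\tau R\,V(Y(x))+\tau^2\langle w,x\rangle=\langle p,x\rangle+\tau R\,\chi(Y(x)).
\]
It satisfies the derivative bounds of Lemma~\ref{lem:track}, and
\[
\nabla J=\tau(\partial_1V\,e+\partial_2V\,e')+\tau^2w .
\]
The vectors $e,e'$ are $P$-orthonormal, $\|w\|_P=1$, $\|p\|_P\le2\tau$, and $0\le h'\le1$. Hence, for a universal $C$ that does not depend on $\tau$,
\[
\langle\nabla J,\nabla f\rangle_P\le\gamma\tau\langle\nabla U,\nabla V\rangle+C\gamma\tau^2 .
\]
Since $\langle e,P\sigma\rangle=\omega$ and $\langle e',P\sigma\rangle=0$,
\[
\frac\eta2\nabla^2J[P\sigma,P\sigma]=\frac{\eta\tau\omega^2}{2R}\,\partial_1^2V=\gamma\tau\,\partial_1^2V .
\]
Lemma~\ref{lem:ratchet} now gives $\cA J\ge\gamma\tau(c_0-C\tau)$. Fix $\tau\le c_0/C$, so that $\cA J\ge0$ everywhere.

We have $\gamma J(x)=\gamma\langle p,x\rangle+O(\delta^2)$. So Lemma~\ref{lem:track} shows that, with probability tending to one, $\gamma\langle p,x_t\rangle\ge-\Delta/4$ for all $t\le T$. On this event $h'=1$ in \eqref{eq:grad}. Parts 2 and 3 of Lemma~\ref{lem:dir} then give
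\[
\|\nabla f(x_t)\|_q^2\ge\frac{\gamma^2\tau^4\Phi}{60}\ge\frac{\tau^4}{240\cdot19^2\,C_U}\,\eta L\Psi^2\Phi .
\]
For large $T$ we have $\eta\ge\eta_*$, and so $\eta L\Psi^2\Phi\ge\Gamma\sqrt{L\Delta/T}$.

\medskip\noindent\emph{Case 3: $\ell=\infty$.} Let $\gamma^2=\Gamma\sqrt{L\Delta/T}$. The objective depends only on the first coordinate, whose index we drop. Take
\[
f'(x)=\max\{-\gamma,\min\{\gamma,Lx\}\},\qquad x_1=\gamma/L .
\]
The initial gap is $\gamma^2/(2L)$, so Assumption~\ref{ass} holds for large $T$.

For $1\le N<t$, expand the last $N$ updates using \eqref{eq:abar} and $m_i=\sigma(1-\beta_1)\sum_{k\le i}\beta_1^{i-k}\xi_k+O(\delta)$. This gives
\[
x_t=X-\eta Z+O(\eta N\delta),\qquad Z=\sum_{k=t-N}^{t-1}c_k\xi_k,\qquad c_k=\sigma(1-\beta_1)\sum_{i=k}^{t-1}\beta_1^{i-k}\bar a_i .
\]
Here $X$ depends only on the signs before time $t-N$, and $X=x_1$ if $N=t-1$. The $c_k$ are deterministic and at least $c_*=(1-\beta_1)\psi(\sigma)>0$.

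The variable $Z$ is symmetric and independent of $X$, and $EZ^4\le3(EZ^2)^2$. By the Paley--Zygmund inequality, each of the two events $\pm Z\ge c_*\sqrt N/2$ has probability at least $3/32$. Choose $c'>0$, independent of $T$, so small that the error term is at most $\eta c_*\sqrt N/4$ for all $N\le N_0:=\lfloor c'/\delta^2\rfloor$. For such $N$, with probability at least $3/32$,
\[
|x_t|\ge|X|+\eta c_*\sqrt N/4 .
\]
If $1\le t-1\le N_0$, take $N=t-1$; the right side is then at least $x_1=\gamma/L$. If $t-1>N_0$, take $N=N_0$; the right side again exceeds $\gamma/L$ for large $T$, because $\eta/\delta^2\to\infty$. Since also $f'(x_1)=\gamma$, we conclude that $E|f'(x_t)|\ge3\gamma/32$ for every $t\le T$.
\end{proof}

\subsection{Optimal Calibrations}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
For a box, $\Gamma=\|\phi(B)\|_r\|B/\phi(B)\|_2$. Note that $1/\nu=1/r+1/2$ and $\theta=\nu/r$.

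\emph{Part 1.} H\"older's inequality gives $\Gamma\ge\|B\|_\nu$. For $\phi_q$, the two factors are $(\sum_jB_j^\nu)^{1/r}$ and $(\sum_jB_j^\nu)^{1/2}$, so equality holds.

\emph{Part 2.} Fix $s_1,s_2\in S$. Let $B$ have $n_1$ entries equal to $s_1$ and $n_2$ entries equal to $s_2$. Then
\[
\Gamma\ge(n_1s_1^\nu)^{1/r}(n_2s_2^\nu)^{1/2}\,\frac{\phi(s_1)/s_1^\theta}{\phi(s_2)/s_2^\theta}.
\]
Choose $n_1,n_2$ with $n_1s_1^\nu/(n_2s_2^\nu)\to1$. The hypothesis then bounds the last fraction by $2^{1/\nu}C\le3C$.

\emph{Part 3.} We have $\|B\|_{2/3}=(\sum_{j\le d}1/j)^{3/2}\le(1+\log d)^{3/2}$. For $\phi(s)=s+\epsilon$ we have $\Phi\ge1+d\epsilon$. At least $\lfloor d^{2/3}\rfloor\ge d^{2/3}/2$ indices satisfy $B_j\ge1/d$, and each of them has $\psi(B_j)\ge1/(1+d\epsilon)$. Hence $\Gamma\ge d^{1/3}/\sqrt2$. By \eqref{eq:soft}, passing to the softplus changes $\Gamma$ by a factor of at most $2$. Finally, a constant $\phi$ has $\Gamma=d\|B\|_2\ge d$.
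\end{proof}

\subsection{Non-convergence with Fixed $\beta_2$}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
We use only the first coordinate. Choose $s>0$ with $3s\mathbf b_1\in K$. Take $x_1=0$ and $f(x)=h(\gamma x)$, with $h$ from \eqref{eq:h}. Let the three losses be $f(x)+2sx$, $f(x)-sx$ and $f(x)-sx$. Assumption~\ref{ass} holds for small $\gamma$.

Write $g_t=f'(x_t)+\xi_t$, and let $m_t^0,v_t^0,a_t^0$ be computed from the noise $\xi_t$ alone. Since $|g_t|/|\xi_t|=1+O(\gamma)$, inequality \eqref{eq:scale} gives $a_tm_t=a_t^0m_t^0+O(\gamma)$.

Changing $\xi_k$ from $-s$ to $2s$ cannot increase $a_t^0$. Since $E\xi_k=0$, this gives $E[\xi_ka_t^0]\le0$. For $k=t$, the decrease is at least
\[
\min_{0\le v\le4s^2}\Big[1/\phi\big(\sqrt{\beta_2v+\alpha s^2}\big)-1/\phi\big(\sqrt{\beta_2v+4\alpha s^2}\big)\Big].
\]
This is positive, because $\phi$ is strictly increasing and, by \eqref{eq:scale}, continuous on $(0,\infty)$. Hence $E[a_t^0m_t^0]\le-c$ for some $c>0$ independent of $t$ and $\gamma$.

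Changing one $\xi_k$ changes $m_t^0$ by $O(\beta_1^{t-k})$. Since $v_t^0\ge\alpha s^2$, it changes $a_t^0$ by $O(\beta_2^{t-k})$. So it changes $\sum_{i\le t}a_i^0m_i^0$ by $O(1)$, and this sum has variance $O(t)$ by the Efron--Stein inequality.

Fix $\gamma$ so small that the $O(\gamma)$ error above is at most $c/2$. By Chebyshev's inequality, with probability at least $1/2$,
\[
x_{t+1}\ge\eta\big(ct/2-O(\sqrt t)\big)\ge-O(\eta).
\]
For small $\eta$, this event implies $f'(x_{t+1})=\gamma$. Also $f'(x_1)=\gamma$, which completes the proof.
\end{proof}

\end{document}
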